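# Exact ground state of the Hopfield model with decaying Gaussian quasi-diagonals

Claude

*Autonomous unpublished manuscript*

We study a Hopfield network of $n$ spins whose connection matrix is the sum of all $n-1$ quasi-diagonal matrices. The elements at distance $r$ from the principal diagonal are independent centered Gaussian variables with standard deviation $r^{-\alpha}$. This is the long-range spin glass of Kotliar, Anderson and Stein. We give an algorithm that finds its exact ground state with probability at least $1-1/n$. For fixed $\alpha>1$ it makes $\exp(O(\log^3 n))$ arithmetic operations. For fixed $1/2<\alpha\le1$ and $\varepsilon>0$ it makes $\exp(O(n^{2-2\alpha+\varepsilon}))$ operations, so the problem is subexponential for every $\alpha>1/2$. These bounds hold for open and for periodic boundary conditions. For $\alpha>2$ and open boundary conditions, polynomial time suffices.

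## 1. Introduction

Let $\mathbf A_r$ be a symmetric $n\times n$ matrix whose nonzero elements lie at distance $r$ from the principal diagonal. Every connection matrix is a sum $\mathbf A=\mathbf A_1+\dots+\mathbf A_{n-1}$ of such quasi-diagonal matrices. The fixed points of the network are the local maxima of

$$F(s)=\tfrac12(\mathbf As,s)=\sum_{i<j}a_{ij}s_is_j,\qquad s_i=\pm1, \tag{1}$$

and a global maximum is called a ground state.

Litinskii [1] described all the maxima for a single quasi-diagonal. They form a binary tree that branches at the locally weakest bonds. He asked whether the maxima for a sum of quasi-diagonals can be assembled from those of the summands, in the hope of maximizing $F$ efficiently for a full matrix. In the worst case this problem is NP-hard [2]. An upper bound on the size of distant elements does not help, since any matrix can be rescaled to satisfy it. We show that full matrices can nevertheless be treated when the quasi-diagonals are random and decay.

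Let the $a_{ij}$, $i<j$, be independent centered Gaussian variables with standard deviations $|i-j|^{-\alpha}$. Kotliar, Anderson and Stein [3] introduced this model and argued that it has a spin-glass phase for $1/2<\alpha<1$ and none for $\alpha>1$. For $\alpha\le1/2$ it is expected to behave like the Sherrington–Kirkpatrick model. We prove that the exact ground state can be found, with probability at least $1-1/n$, at the following cost.

| Decay exponent | Arithmetic operations | Boundary conditions |
|---|---|---|
| $1/2<\alpha\le1$ | $\exp(O(n^{2-2\alpha+\varepsilon}))$, any fixed $\varepsilon>0$ | open or periodic |
| $\alpha>1$ | $\exp(O(\log^3n))$ | open or periodic |
| $\alpha>2$ | $n^{O(1)}$ | open |

The model is a standard benchmark for optimization methods [5, 6]. Its exact ground states have been computed by branch and cut [4], without a guarantee on the running time. The algorithms for mean-field spin glasses in [7–9] are approximation algorithms. Dynamic programming handles $R$ quasi-diagonals in about $2^R$ steps per spin. Heuristically, however, the discarded quasi-diagonals change a local field by $R^{1/2-\alpha}$, while the weakest local field is of order $1/n$. Truncation therefore needs $R$ to be at least a power of $n$. We know of no earlier quasi-polynomial bound for any $\alpha$, and of no subexponential bound for $\alpha\le1$.

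Several ideas that we use are known. Lists of undominated partial solutions go back to Nemhauser and Ullmann [10], and Beier and Vöcking [11] proved that such lists are short for random knapsack problems. Our notion of stability is that of Ekeland's principle [12]. Houdayer and Martin [13] combined candidate solutions scale by scale in a heuristic for spin glasses. Our nested windows resemble those of the fast multipole method [14], and the pairing of two opposite shifts of a measure recalls Pfister's argument [15]. The main new ingredients are a count of stable configurations (Theorem 2) and an inequality saying that excitations of the ground state in disjoint intervals almost do not interact (Lemma 3).

Section 2 states the main theorem and the algorithm. Section 3 treats slow and fast decay, and Section 4 treats periodic boundary conditions. Open questions are collected in the Conclusions, and the proofs are in the Appendix.

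## 2. Ground state with open boundary conditions. Stable configurations

**1) Setting of problem.** Fix $\beta>1$. We assume that the $a_{ij}$, $i<j$, are independent centered Gaussian variables whose standard deviations satisfy

$$|i-j|^{-\beta}\le\sigma_{ij}\le L\,|i-j|^{-\beta}. \tag{2}$$

The number $L\ge1$ may depend on $n$. Almost surely the ground state is unique up to a global sign, and $\hat s$ denotes the one with $\hat s_1=+1$. We count arithmetic operations and comparisons of real numbers. The constants $C,C_1,C_2$ depend only on $\beta$, and $C$ may change from line to line.

A *weight* is a vector $g$ with $g_i\ge0$. For a set $x$ of sites and configurations $s,s'$ we put

$$g(x)=\sum_{i\in x}g_i,\qquad g(s,s')=g(\{i:s_i\ne s'_i\}).$$

Let $\zeta=(\beta-1)/3$, and let $K\ge4$ be an integer with $K^\zeta\ge12$. Put

$$H=L^2\log^2n,\qquad \Lambda=2L\sqrt H/\kappa .$$

Here $\kappa\in(0,1)$ is a constant depending only on $\beta$, chosen in step 6 of the Appendix. For an interval $P=\{p+1,\dots,q\}$ and $i\in P$ define

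$$\rho_P(i)=\min(i-p,\;q+1-i),\qquad w_P(i)=\Lambda\rho_P(i)^{-\beta},$$

and let $w_P=0$ outside $P$. Thus $w_P$ is largest at the ends of $P$. If $P\subset P'$, then $w_{P'}\le w_P$ on $P$.

Let $m$ be the least integer with $K^m\ge n$. For $0\le k\le m$, the *blocks of level $k$* are the nonempty sets $(jK^k,(j+1)K^k]\cap\{1,\dots,n\}$. The *window* $W_k$ of a site $z$ is the union of the level-$k$ blocks that contain a site within distance $K^k$ of $z$. It consists of at most four blocks and lies within distance $2K^k$ of $z$. The windows are nested, and $W_m$ is the whole chain. We write $g_k$ for the sum of the weights $w_P$ over the blocks $P\subset W_k$ of level $k-1$.

**2) Main theorem.** The algorithm keeps, for every block $P$, a list $\mathcal L_P$ of configurations on $P$.

**Theorem 1.** *Under assumption (2), the ground state can be found with probability at least $1-1/n$ in at most $\exp(CL^2\log^3n)$ operations. If $L>n$, or if $n$ is below a constant depending on $\beta$, we use exhaustive search. Otherwise we use the deterministic algorithm $1^\circ$–$5^\circ$.*

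$1^\circ$. *Each list of level $0$ contains both spin values. Each other list initially contains only $(+1,\dots,+1)$. Set $\eta=n^6$.*

$2^\circ$. *Put $\delta_k=\eta K^{k(1+\zeta)}$. For every site $z$, start from $\mathcal C_{m+1}=\{(+1,\dots,+1)\}$ and build sets $\mathcal C_m,\dots,\mathcal C_1$ of configurations of the whole chain by $3^\circ$ and $4^\circ$.*

$3^\circ$. *For $u\in\mathcal C_{k+1}$, form all configurations $v$ that equal $u$ outside $W_k$ and whose restriction to every block $P\subset W_k$ of level $k-1$ belongs to $\mathcal L_P$. If $k<m$, retain only those with $w_{W_k}(u,v)\le9K\delta_k$. These are the candidates of $u$.*

$4^\circ$. *Scan the candidates of $u$ in order of decreasing $F$. Accept $v$ if $g_k(v,v')>\delta_{k-1}$ for every candidate $v'$ of $u$ accepted earlier. Stop after $\lceil e^H\rceil$ acceptances. The accepted candidates of all $u\in\mathcal C_{k+1}$ form $\mathcal C_k$.*

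$5^\circ$. *When all sites have been treated, replace the list of each block $P$ of level $k\ge1$ by the restrictions to $P$ of the set $\mathcal C_k$ built for the first site of $P$. Halve $\eta$. If $\eta\ge(Kn^2)^{-\beta}$, return to $2^\circ$. Otherwise output the member of the level-$m$ list with the largest $F$.*

We call one pass through $2^\circ$–$5^\circ$ a *round*. Each list contains an approximation to $\hat s$ on its block, and we shall prove that a round halves the bound on its error.

**3) Stable configurations.** We call $s$ *$g$-stable* if

$$F(s')\le F(s)+g(s,s')\quad\text{for all }s'. \tag{3}$$

Equivalently, $s$ becomes a ground state once the thresholds $g_is_i/2$ are added. Stable configurations take over the role that the leaves of the binary tree play in [1]. Every configuration with a nearly maximal value of $F$ is close to a stable one, and stable ones are rare.

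Let $V_1,\dots,V_M$ be disjoint intervals, called *pieces*. The weight *built on* these pieces is $\mu_i=|V_l|^{-\beta}$ for $i\in V_l$, and $\mu_i=0$ elsewhere.

**Theorem 2.** *Assume the lower bound in (2), with $\beta>1$. If $\mu$ is built on $M\ge1$ pieces and $t\ge1$, then the expected number of $t\mu$-stable configurations is at most*

$$\exp\big(CMt^{1/\beta}\log(2Mt)\big).$$

The bound does not depend on $n$. For example, the weight $\mu_i=n^{-\beta}$ has a bounded expected number of stable configurations. By (A2) below, every configuration within $\varepsilon n^{1-\beta}$ of the maximum differs from one of them in at most $\varepsilon n$ spins. For $\beta=\alpha<2$ this matches the energy scale $n^{1-\alpha}$ predicted for large excitations [16].

## 3. Slowly and rapidly decaying quasi-diagonals

Let $\sigma_{ij}=|i-j|^{-\alpha}$. For $\alpha>1$, assumption (2) holds with $\beta=\alpha$ and $L=1$. For $\alpha\le1$ it holds with $\beta=1+\varepsilon/3$ and $L=n^{\beta-\alpha}$. Theorem 1 therefore gives the first two lines of the table.

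**Corollary.** *Let $\sigma_{ij}=|i-j|^{-\alpha}$ with $\alpha$ fixed. With probability at least $1-1/n$ the ground state is found in $\exp(O(\log^3n))$ operations if $\alpha>1$. If $1/2<\alpha\le1$, it is found with the same probability in $\exp(O(n^{2-2\alpha+\varepsilon}))$ operations, for any fixed $\varepsilon>0$.*

For fast decay no iteration is needed. It is enough to merge lists for dyadic blocks, discarding a configuration when another one exceeds it by more than a price attached to the bonds on which they differ.

**Theorem 3.** *Let $\sigma_{ij}=|i-j|^{-\alpha}$ with fixed $\alpha>2$ and open boundary conditions. The ground state can be found with probability at least $1-1/n$ in $n^{O(1)}$ operations.*

## 4. Periodic boundary conditions

Theorem 1 and the Corollary remain true when $|i-j|$ is replaced by the distance on the ring, $r_{ij}=\min(|i-j|,\,n-|i-j|)$. Intervals are then replaced by arcs, and the whole ring is regarded as the arc from $1$ to $n$. The number $\rho_P(i)$ is the number of steps needed to pass an end of $P$ from $i$.

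The proofs use the geometry only through the triangle inequality and the following facts.

- Two sites of an arc with $\ell$ sites are at distance at most $\ell$.
- If $i\in P$ and $j\notin P$, then $r_{ij}\ge\rho_P(i)$.
- There are at most $n^2$ arcs.
- The windows are nested arcs with the properties listed in Section 2, and $w_{W_k}\le w_P$ on every block $P\subset W_k$.

All of these hold on the ring. A window has at most four blocks because at most one block of each level is short. The chord distance used in simulations is within a factor $\pi/2$ of $r_{ij}$, so it changes only $L$, by a constant factor.

## 5. Conclusions

For Gaussian quasi-diagonals of strength $r^{-\alpha}$, the exact ground state of the fully connected network can be found with high probability in subexponential time whenever $\alpha>1/2$. The time is quasi-polynomial for $\alpha>1$, the range in which no spin-glass phase is predicted.

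The algorithms do not certify their output and do not list all local maxima. The constants in Theorem 1 are large, and they diverge as $\beta\to1$. We have not obtained polynomial time for $1<\alpha\le2$, and we have proved no lower bound. Whether the exponent $2-2\alpha$ is optimal for $\alpha<1$ is open, as is the case of non-Gaussian elements.

## Appendix

**1). Three elementary facts.** Let $s^x$ be the configuration $s$ with the spins in $x$ reversed. For disjoint sets $x,y$ put

$$\Delta_s(x)=F(s)-F(s^x),\qquad B_s(x,y)=4\sum_{i\in x,\,j\in y}a_{ij}s_is_j .$$

For pairwise disjoint sets $x_k$, expanding (1) gives

$$\Delta_s\Big(\bigcup_k x_k\Big)=\sum_k\Delta_s(x_k)-\sum_{k<l}B_s(x_k,x_l). \tag{A1}$$

Next, let $d$ be a pseudometric on configurations, fix $s$, and let $u$ maximize $F(\cdot)-d(\cdot,s)$. By the triangle inequality,

$$F(u)\ge F(s)+d(u,s),\qquad F(v)\le F(u)+d(u,v)\ \text{ for all }v. \tag{A2}$$

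This is the finite form of Ekeland's principle.

Finally, let $\mathbf D$ be a nonrandom symmetric matrix with zero diagonal. Put $X=\sum_{i<j}D_{ij}a_{ij}/\sigma_{ij}^2$ and $\|\mathbf D\|^2=\sum_{i<j}D_{ij}^2/\sigma_{ij}^2$. Completing the square in the Gaussian density gives, for $f\ge0$ and real $p$,

$$\mathbb E\big[f(\mathbf A)e^{pX}\big]=e^{p^2\|\mathbf D\|^2/2}\;\mathbb E f(\mathbf A+p\mathbf D). \tag{A3}$$

**2). Configurations that nearly agree up to signs.** Consider $\nu$ disjoint nonempty sets $c$, called *cells*, with numbers $v_c>0$. For sign vectors $u,u'$ on their union, let $f_c$ be the fraction of sites of $c$ at which they differ. Put

$$d(u,u')=\sum_cv_cf_c,\qquad d^{\pm}(u,u')=\sum_cv_c\min(f_c,1-f_c).$$

**Lemma 1.** *A family of sign vectors in which $d^\pm\le d/8$ for every pair has at most $(16\nu)^\nu$ members.*

*Proof.* Take a subfamily of $d$-diameter at most $R$, and fix a member $u^0$. Call a cell *reversed* in $u$ if $f_c(u,u^0)>1/2$. This is possible only if $v_c<2R$. Split the subfamily according to which of the cells with $R/(4\nu)<v_c<2R$ are reversed.

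Let $u,u'$ be in the same class. The cells with $v_c>R/(4\nu)$ contribute at most $d^\pm(u,u^0)+d^\pm(u',u^0)\le R/4$ to $d(u,u')$. The other cells contribute at most $R/4$. So every class has diameter at most $R/2$.

Start with $R=\sum_c v_c$ and halve $R$ until all classes are singletons. Each cell takes part in at most $\log_2(16\nu)$ of these splittings. Hence there are at most $2^{\nu\log_2(16\nu)}$ classes. ∎

**3). Proof of Theorem 2.** We prove a stronger statement, which is needed in step 4. Divide the pieces of $\mu$ into two groups, with unions $P$ and $Q$, one of which may be empty. Fix $\chi=\pm1$, numbers $\tau_P,\tau_Q\in(0,1]$ and a nonrandom function $\psi$. For $x\subset P$ and $y\subset Q$ put

$$\Phi_s(x,y)=\chi B_s(x,y)-\tau_P\Delta_s(x)-\tau_Q\Delta_s(y)-\psi(x,y).$$

Call a triple $(s,x,y)$ *$g$-stable* if $s$ is $g$-stable and, for all $x'\subset P$ and $y'\subset Q$,

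$$\Phi_s(x',y')\le\Phi_s(x,y)+\tau_P\,g(x\triangle x')+\tau_Q\,g(y\triangle y').$$

Every $g$-stable $s$ extends to a $g$-stable triple, by taking a maximizer of $\Phi_s$. So Theorem 2 follows from the next lemma.

**Lemma 2.** *For $t\ge1$, the expected number $Z(t)$ of $t\mu$-stable triples satisfies $\log Z(t)\le CMt^{1/\beta}\log(2Mt)$.*

We first record how stability responds to a perturbation. Suppose that a matrix $\mathbf D$ and a weight $h$ satisfy

$$\sum_j|D_{ij}|\le h_i\ \ (\text{all }i),\qquad \sum_{j\in Q}|D_{ij}|\le\tau_Ph_i\ \ (i\in P),\qquad \sum_{i\in P}|D_{ij}|\le\tau_Qh_j\ \ (j\in Q). \tag{A4}$$

Reversing spin $i$ changes the contribution of $\mathbf D$ to $F$ by at most $2h_i$. Adding a site $i$ to $x$, or removing it, changes the contribution of $\mathbf D$ to $\Phi_s$ by at most $4\tau_Ph_i+2\tau_Ph_i$. The same holds for $y$, with $\tau_Q$. Hence

$$g\text{-stable for }\mathbf A+\mathbf D\quad\Longrightarrow\quad(g+6h)\text{-stable for }\mathbf A. \tag{A5}$$

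*Proof of Lemma 2.* Let $g=t\mu$. Cut each piece $V$ into at most $3t^{1/\beta}$ intervals of length at most $\max(1,|V|t^{-1/\beta})$. These are the cells, and their number is $\nu\le3Mt^{1/\beta}$. On a cell $c$ of length $\ell_c$ the weight has a constant value $g_c$, and $g_c\ell_c^\beta\le1$ whenever $\ell_c\ge2$. Put $v_c=g_c\ell_c$, so that $d(u,u')=g(u,u')$.

For a configuration $u$, let $\mathbf T(u)$ have elements $g_cu_iu_j/\ell_c$ for distinct $i,j$ in the same cell $c$, and zeros elsewhere. Write $F_{\mathbf T(u)}$ for the functional (1) of this matrix. Counting the pairs with $s_is_j\ne s'_is'_j$ gives, for any $u$,

$$|F_{\mathbf T(u)}(s)-F_{\mathbf T(u)}(s')|\le\pi(s,s'),\qquad F_{\mathbf T(s)}(s)-F_{\mathbf T(s)}(s')=\pi(s,s'), \tag{A6}$$

where $\pi(s,s')=2\sum_cv_cf_c(1-f_c)\ge d^\pm(s,s')$.

To a triple $\omega=(s,x,y)$ attach the shift

$$\mathbf D_\omega=16\,\mathbf T(s)+8\,\mathbf T(b),\qquad b=s^{x\cup y}.$$

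Inside a cell we have $\sigma_{ij}\ge\ell_c^{-\beta}$. Therefore $\|\mathbf D_\omega\|^2\le\sum_c\frac12(24g_c\ell_c^\beta)^2\le288\nu$, the sum being over cells with $\ell_c\ge2$. The shift has no elements between $P$ and $Q$, so it satisfies (A4) with $h=24g$.

*Claim.* For almost every matrix $\mathbf A'$, at most $(16\nu)^{2\nu}$ triples $\omega$ are $g$-stable for $\mathbf A'-\mathbf D_\omega$.

Let $s,s'$ be the first components of two such triples. Stability of $s$ and (A6) give

$$F_{\mathbf A'}(s)-F_{\mathbf A'}(s')\ge-d(s,s')+(16-8)\,\pi(s,s').$$

Adding the same inequality with $s$ and $s'$ exchanged gives $8d^\pm\le8\pi\le d$. If $s$ and $s'$ agree on all cells, the two inequalities give $F_{\mathbf A'}(s)=F_{\mathbf A'}(s')$, which for almost every $\mathbf A'$ forces $s=s'$. By Lemma 1 there are at most $(16\nu)^\nu$ first components.

Now fix $s$, and let $\Phi''_s$ correspond to the matrix $\mathbf A'-16\,\mathbf T(s)$. Take two such triples $(s,x,y)$ and $(s,x',y')$, with associated configurations $b$ and $b'$. The matrix $\mathbf T(b)$ does not contribute to $B_s$. Its contribution to $\Phi_s(x',y')$ is, up to a constant, $F_{\mathbf T(b)}(b')$ with the cells in $P$ multiplied by $\tau_P$ and those in $Q$ by $\tau_Q$. Let $d_\tau$ and $\pi_\tau$ be $d$ and $\pi$ with the numbers $v_c$ multiplied in the same way. Stability of $(s,x,y)$ gives

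$$\Phi''_s(x,y)-\Phi''_s(x',y')\ge-d_\tau(b,b')+8\pi_\tau(b,b').$$

Adding the symmetric inequality and applying Lemma 1 again, we get at most $(16\nu)^\nu$ pairs $(x,y)$. This proves the Claim.

Let $I_\omega$ be the indicator that $\omega$ is $g$-stable for $\mathbf A$, and let $X_\omega$ be the variable in (A3) for $\mathbf D_\omega$. By (A3) with $p=-1$ and the Claim,

$$\sum_\omega\mathbb E\big[I_\omega e^{-X_\omega}\big]\le e^{144\nu}(16\nu)^{2\nu}.$$

For $p\ge1$ put $q=1+144p$. By (A3) and (A5),

$$\sum_\omega\mathbb E\big[I_\omega e^{pX_\omega}\big]\le e^{144p^2\nu}Z(qt).$$

Since $1=(e^{-X_\omega})^{p/(p+1)}(e^{pX_\omega})^{1/(p+1)}$, Hölder's inequality yields

$$\log Z(t)\le144(p+1)\nu+2\nu\log(16\nu)+\frac{\log Z(qt)}{p+1}. \tag{A7}$$

Because $\beta>1$, we can fix $p$ so large that $q^{1/\beta}\le(p+1)/2$. Now iterate (A7). The remainder tends to zero, since $Z\le4^n$. We obtain

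$$\log Z(t)\le CMt^{1/\beta}\sum_{k\ge0}2^{-k}\log(2Mq^kt),$$

which proves the lemma. ∎

We shall apply Lemma 2 to the weights $w_P$. Split $P$ at its middle, and split each half into the sets on which $2^j\le\rho_P<2^{j+1}$. This gives at most $2\log_2(2n)$ pieces, and the weight $\mu$ built on them satisfies $w_P\le\Lambda\mu$.

Suppose that $g$ is at most a constant times a sum of a bounded number of weights $w_P$ with disjoint supports. Then Lemma 2 applies with $M\le C\log n$ and $t\le C\Lambda\le CL^2\log n$. So the expected number of $g$-stable triples or configurations is at most

$$\exp\big(C\log n\cdot(L^2\log n)^{1/\beta}\log(L^2\log n)\big)\le e^{H/4} \tag{A8}$$

for large $n$, uniformly in $L\ge1$.

**4). Excitations almost do not interact.** Write $\Delta=\Delta_{\hat s}$ and $B=B_{\hat s}$, so that $\Delta\ge0$. For a subset $x$ of an interval $P$ put

$$N_P(x)=\Delta(x)+w_P(x).$$

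**Lemma 3.** *Fix $\kappa\in(0,1)$ and let $n$ be large. With probability at least $1-2n^4e^{-H/4}$, for all disjoint intervals $P,Q$ and all $x\subset P$, $y\subset Q$,*

$$|B(x,y)|\le\kappa R^{-\zeta}N_P(x)+\kappa R^{-1-2\zeta}N_Q(y),\qquad R=\max\Big(1,\frac{\operatorname{dist}(P,Q)}{|P|}\Big). \tag{A9}$$

*Proof.* Fix $P$, $Q$ and a sign $\chi$. In the definition of $\Phi_s$ take

$$\tau_P=\kappa R^{-\zeta},\qquad\tau_Q=\kappa R^{-1-2\zeta},\qquad\psi(x,y)=\tau_Pw_P(x)+\tau_Qw_Q(y).$$

It suffices to bound the probability that $\max\Phi_{\hat s}>0$. In that event let $(x,y)$ be a maximizer. The triple $(\hat s,x,y)$ is $0$-stable, the sets $x,y$ are nonempty, and $\chi B(x,y)>\psi(x,y)$.

For $i\in P$ and $j\in Q$ we have $|i-j|\ge R\rho_P(i)$ and $|i-j|\ge\rho_Q(j)$. Also $\tau_P\tau_Q=\kappa^2R^{-\beta}$ and $\Lambda^2\kappa^2=4L^2H$. So the upper bound in (2) gives

$$\sigma_{ij}^2\le\frac{\tau_Pw_P(i)\cdot\tau_Qw_Q(j)}{4H}. \tag{A10}$$

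To each triple $\omega=(s,x,y)$ with $x,y$ nonempty attach the symmetric matrix $\mathbf D_\omega$ with elements

$$D_{ij}=\frac{4H\chi}{\psi(x,y)}\,\sigma_{ij}^2s_is_j\qquad(i\in x,\ j\in y),$$

and zeros elsewhere. Then $X_\omega=H\chi B_s(x,y)/\psi(x,y)$.

By (A10), $\sum_{i\in x,j\in y}\sigma_{ij}^2\le\psi(x,y)^2/(16H)$, and so $\|\mathbf D_\omega\|^2\le H$. By (A10) again, the absolute row sums are at most $\tau_Pw_P(i)$ for $i\in P$ and at most $\tau_Qw_Q(j)$ for $j\in Q$. Thus (A4) holds with $h=w_P+w_Q$. Using (A3), (A5) and (A8), we get

$$\begin{aligned}\Pr[\max\Phi_{\hat s}>0]&\le\sum_\omega\Pr[\omega\text{ is }0\text{-stable and }X_\omega>H]\\&\le e^{-H/2}\sum_\omega\Pr[\omega\text{ is }0\text{-stable for }\mathbf A+\mathbf D_\omega]\\&\le e^{-H/2}\,\mathbb E\,\#\{6h\text{-stable triples}\}\le e^{-H/4}.\end{aligned}$$

There are at most $2n^4$ choices of $P$, $Q$ and $\chi$. ∎

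**5). The good event.** Let $L\le n$, and let $C_2$ be the constant that appears in step 6. By Lemma 3, (A8) and Markov's inequality, for large $n$ the following hold together with probability at least $1-1/n$.

- (a) Inequality (A9) holds for all $P,Q,x,y$.
- (b) For all $z$ and $k$, fewer than $e^H$ configurations are $2C_2g_k$-stable.
- (c) $\sum_{i<j}|a_{ij}|\le n^5$.

In steps 6 and 7 we assume this event, and the argument is deterministic.

We note a consequence of (b). Let $\delta>0$, and consider configurations $s$ with $F(s)\ge F(\hat s)-C_2\delta$ whose pairwise $g_k$-distances exceed $\delta$. By (A2) with $d=2C_2g_k$, each of them is within $g_k$-distance $\delta/2$ of a $2C_2g_k$-stable configuration. These stable configurations are distinct. Hence

$$\text{any such family has fewer than }e^H\text{ members.} \tag{A11}$$

**6). One round.** For a configuration $u$ given on an interval $P$, put $N_P(u)=N_P(\{i\in P:u_i\ne\hat s_i\})$. Call the lists *$\eta$-accurate* if every block $P$ of every level $k$ has a member $u\in\mathcal L_P$ with $N_P(u)\le\delta_k$. We show that a round turns $\eta$-accurate lists into $\eta/2$-accurate lists.

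Fix $z$. Let $S_k(v)$ be the sum of $N_P(v)$ over the at most $4K$ blocks $P\subset W_k$ of level $k-1$. Starting from $u^{m+1}=(+1,\dots,+1)$, we construct $u^m,\dots,u^1$ such that $u^k$ is an accepted candidate of $u^{k+1}$ and

$$S_k(u^k)\le5K\delta_{k-1}. \tag{A12}$$

Suppose that $u^m,\dots,u^{k+1}$ have been found. Write $u=u^{k+1}$, $W=W_k$, $S=S_k$ and $\delta=\delta_{k-1}$. Let $y$ be the set of sites outside $W$ at which $u$ differs from $\hat s$. It is empty if $k=m$.

*Influence of the outside.* For $0\le j<m-k$, the configuration $u$ agrees with $u^{k+j+1}$ on $W_{k+j+1}\setminus W_{k+j}$. This set consists of at most $4K$ blocks $Q$ of level $k+j$. By (A12), the numbers $N_Q(u)$ for these blocks sum to at most $5K\delta_{k+j}=5K^{2+\zeta}K^{j(1+\zeta)}\delta$.

Let $P\subset W$ be any interval. It has at most $4K^k$ sites, all within distance $2K^k$ of $z$, while each such $Q$ is farther than $K^{k+j}$ from $z$. Since $K\ge4$, the number $R$ in (A9) is at least $K^j/8$. Summing (A9) over all these blocks gives, for $x\subset P$,

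$$|B(x,y)|\le\kappa\sum_{j\ge0}\Big[4K\Big(\frac{K^j}8\Big)^{-\zeta}N_P(x)+5K^{2+\zeta}K^{j(1+\zeta)}\Big(\frac{K^j}8\Big)^{-1-2\zeta}\delta\Big]\le C_1\kappa\big(N_P(x)+\delta\big). \tag{A13}$$

The constant $C_1$ does not depend on $\kappa$. We now fix $\kappa$ so that $4K(1+C_1)\kappa\le1/20$.

*The value of a candidate.* Let $v$ equal $u$ outside $W$, and let $x$ be the set of sites of $W$ at which $v$ differs from $\hat s$. By (A1),

$$F(v)=F(\hat s)-\Delta(y)-G(v),\qquad\text{where}\quad G(v)=\Delta(x)-B(x,y).$$

So the candidates are scanned in order of increasing $G$. Expand $\Delta(x)$ by (A1) over the blocks $P\subset W$ of level $k-1$. Apply (A9) to each pair of blocks and (A13) to each block. This gives

$$\Big|G(v)-\sum_P\Delta(x\cap P)\Big|\le\frac{S(v)+\delta}{20}. \tag{A14}$$

*A good candidate exists.* Since the lists are accurate, some $v^0$ formed in $3^\circ$ has $S(v^0)\le4K\delta$. By (A14), $G(v^0)\le5K\delta$.

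If $k<m$, then $w_W(u,\hat s)\le S_{k+1}(u)\le5K\delta_k$ and $w_W(v^0,\hat s)\le4K\delta$. Hence $v^0$ passes the test in $3^\circ$. Moreover, every candidate $v$ satisfies $w_W(v,\hat s)\le14K\delta_k$.

*The scan reaches it.* Let $v$ be a candidate scanned no later than $v^0$, so that $G(v)\le5K\delta$. If $k=m$, then $\Delta(x)=G(v)$. If $k<m$, then (A13) with $P=W$ gives

$$\Delta(x)\le5K\delta+\tfrac1{20}\big(\Delta(x)+14K\delta_k+\delta\big).$$

In both cases $\Delta(x)\le C_2\delta$, with $C_2$ depending only on $K$ and $\zeta$.

For the accepted candidates among these, the configurations $\hat s^{\,x}$ have pairwise $g_k$-distances greater than $\delta$. By (A11) there are fewer than $e^H$ of them. So the scan does not stop before $v^0$.

*Choice of $u^k$.* It follows that some accepted candidate $v$, possibly $v^0$ itself, has $G(v)\le G(v^0)$ and $g_k(v,v^0)\le\delta$. We have $S(v)=\sum_P\Delta(x\cap P)+g_k(v,\hat s)$. Applying (A14) to both $v$ and $v^0$, we obtain

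$$S(v)\le S(v^0)+\delta+\tfrac1{20}\big(S(v)+S(v^0)+2\delta\big).$$

Thus $S(v)\le\frac{20}{19}(4.2K+1.1)\delta\le5K\delta$, and we take $u^k=v$. This completes the induction.

*The new lists.* Let $P'$ be the block of level $k\ge1$ that contains $z$. It consists of at most $K$ blocks of level $k-1$. By (A1), (A9) and (A12),

$$N_{P'}(u^k)\le(1+K\kappa)S_k(u^k)\le6K\delta_{k-1}=6K^{-\zeta}\delta_k\le\delta_k/2.$$

The lists of level $0$ always contain the exact spin value. So the new lists are $\eta/2$-accurate.

**7). End of the proof of Theorem 1.** By (c), the initial lists have errors at most $2n^5+\Lambda n\le n^6$, so they are accurate. By step 6, the lists are still accurate when the algorithm stops. At that moment $\delta_m\le\eta(Kn)^\beta<n^{-\beta}$. A single wrong spin contributes at least $\Lambda n^{-\beta}\ge n^{-\beta}$ to the error on the whole chain. Hence the last list of level $m$ contains $\hat s$, and the output is a ground state.

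For any input, every set $\mathcal C_k$ and every list has at most $\lceil e^H\rceil^m$ members. So step $3^\circ$ forms at most $\lceil e^H\rceil^{4Km}$ configurations for each $u$. There are $O(\log n)$ rounds. The total number of operations is at most $\exp(CHm)\le\exp(CL^2\log^3n)$. ∎

**8). Proof of Theorem 3.** Here the constants depend on $\alpha$, and we may assume that $n$ is large. We use blocks as in Section 2, but with $K=2$.

Bond $i$ joins sites $i$ and $i+1$, and its *value* in $u$ is $u_iu_{i+1}$. If a block has two nonempty halves, the bond between them is its *cut*. Put $\lambda=C_0\sqrt{\log n}$, with $C_0$ chosen below. For a bond $i$ inside a block $I$ define

$$\theta_I(i)=\lambda\sum_c|i-c|^{1-\alpha},$$

where $c$ runs over the cuts of the blocks of higher level that contain $I$. If $I$ has level $k$, these cuts are multiples of $2^k$. So each value of $|i-c|$ occurs at most twice among the pairs $(i,c)$. Since $\alpha>2$, this gives $\sum_i\theta_I(i)\le C\lambda$.

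Let $\theta_I(u,v)$ be the sum of $\theta_I(i)$ over the bonds whose values differ in $u$ and $v$. Let $F_I$ be the part of (1) with both indices in $I$. Let $\mathcal S_I$ consist of the configurations $u$ on $I$ such that $F_I(v)\le F_I(u)+\theta_I(u,v)$ for all $v$. For the whole chain $\theta_I=0$, so $\mathcal S_I=\{\pm\hat s\}$.

*The lists are short.* Call a bond *heavy* if $\theta_I(i)>1$. Given $u$, let $\mathbf D_u$ have elements $\theta_I(i)u_iu_{i+1}/2$ on the other bonds of $I$, and zeros elsewhere.

Suppose that $u\in\mathcal S_I$ for the matrix $\mathbf A-\mathbf D_u$. Then, for the matrix $\mathbf A$, it maximizes $F_I$ among the configurations with the same values of the heavy bonds. Almost surely there are at most $2^{1+C\lambda}$ such $u$. By (A3),

$$\mathbb E|\mathcal S_I|\le2^{1+C\lambda}\prod_{i\text{ not heavy}}\mathbb E\,e^{\theta_I(i)|a_{i,i+1}|/2}\le e^{C\lambda}.$$

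Therefore all lists have at most $n^4$ members, except with probability $o(1/n)$.

*The lists can be merged.* Let $I$ have halves $I',I''$ and cut $c$. Write $F_I=F_{I'}+F_{I''}+\sum_qY_q$, where $Y_q$ contains the pairs $i\le c<j$ with $2^q\le j-i<2^{q+1}$. The variable $Y_q(u)$ has standard deviation at most $2^{q(1-\alpha)}$. It depends on $u$ only through the values of the bonds $i$ with $|i-c|<2^{q+1}$.

Condition on the elements inside the two halves. They determine $\mathcal S_{I'}$ and $\mathcal S_{I''}$, and they are independent of the $Y_q$. Suppose both lists have at most $n^4$ members. For given $v\in\mathcal S_{I'}\times\mathcal S_{I''}$ and $r\ge1$, there are at most $n^r$ ways to change the values of $r$ of the bonds on which $Y_q$ depends. For each resulting $u$,

$$|Y_q(u)-Y_q(v)|\le12\,r\sqrt{\log n}\;2^{q(1-\alpha)},$$

except with probability $2n^{-18r^2}$. By a union bound, all these inequalities hold for all blocks, except with probability $o(1/n)$.

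Now sum over $q$, and take $C_0$ large. For every $v\in\mathcal S_{I'}\times\mathcal S_{I''}$ and every $u$ with the same value of bond $c$,

$$\Big|\sum_qY_q(u)-\sum_qY_q(v)\Big|\le\frac\lambda2\,\Gamma(u,v), \tag{A15}$$

where $\Gamma(u,v)$ is the sum of $|i-c|^{1-\alpha}$ over the bonds whose values differ.

Let $u\in\mathcal S_I$. Apply (A2) to $F_{I'}$ with $\theta_{I'}$, and to $F_{I''}$ with $\theta_{I''}$. This gives $v\in\mathcal S_{I'}\times\mathcal S_{I''}$, and we choose the signs of its two halves so that $v$ agrees with $u$ at sites $c$ and $c+1$. On each half, the price of bond $i$ is $\theta_I(i)+\lambda|i-c|^{1-\alpha}$. So (A2) and (A15) give

$$F_I(v)\ge F_I(u)+\theta_I(u,v)+\frac\lambda2\,\Gamma(u,v).$$

Since $u\in\mathcal S_I$, we must have $\Gamma(u,v)=0$, that is, $u=v$. Thus $\mathcal S_I\subset\mathcal S_{I'}\times\mathcal S_{I''}$.

If $u\notin\mathcal S_I$, then the maximizer of $F_I(\cdot)-\theta_I(\cdot,u)$ belongs to $\mathcal S_I$ and violates the defining inequality for $u$. Hence $\mathcal S_I$ is obtained from $\mathcal S_{I'}\times\mathcal S_{I''}$ by comparing all pairs of its members. A block with only one nonempty half inherits the list of that half. We work upward from single sites and abort if a list exceeds $n^4$ members. This takes polynomial time and finds $\hat s$ with probability at least $1-1/n$. ∎

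## References

1. L. Litinskii, Hopfield model with quasi-diagonal connection matrix, arXiv:2502.05985.
2. F. Barahona, On the computational complexity of Ising spin glass models, J. Phys. A 15 (1982) 3241.
3. G. Kotliar, P. W. Anderson, D. L. Stein, One-dimensional spin-glass model with long-range random interactions, Phys. Rev. B 27 (1983) 602.
4. H. G. Katzgraber, M. Körner, F. Liers, M. Jünger, A. K. Hartmann, Universality-class dependence of energy distributions in spin glasses, Phys. Rev. B 72 (2005) 094421.
5. H. G. Katzgraber, Spin glasses and algorithm benchmarks: a one-dimensional view, arXiv:0711.1532.
6. H. G. Katzgraber, A. K. Hartmann, A. P. Young, New insights from one-dimensional spin glasses, arXiv:0803.3417.
7. A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, arXiv:1812.10897.
8. A. El Alaoui, A. Montanari, M. Sellke, Optimization of mean-field spin glasses, arXiv:2001.00904.
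9. D. Herman, S. Chakrabarti, J. L. Kim, G. Ozgul, A fully polynomial approximation algorithm for the Sherrington–Kirkpatrick model, arXiv:2611.05446.
10. G. L. Nemhauser, Z. Ullmann, Discrete dynamic programming and capital allocation, Management Sci. 15 (1969) 494.
11. R. Beier, B. Vöcking, Random knapsack in expected polynomial time, J. Comput. Syst. Sci. 69 (2004) 306.
12. I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324.
13. J. Houdayer, O. C. Martin, Renormalization for discrete optimization, Phys. Rev. Lett. 83 (1999) 1030.
14. L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987) 325.
15. C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, Commun. Math. Phys. 79 (1981) 181.
16. D. S. Fisher, D. A. Huse, Equilibrium behavior of the spin-glass ordered phase, Phys. Rev. B 38 (1988) 386.
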